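# Superlinear convergence with unit proximal steps. Application to the splitting of tame monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a maximal monotone operator $T$ on $\mathbb R^d$ and a subspace $A$, we seek $x\in A$ and $y\in A^\perp$ with $y\in T(x)$. The method of partial inverses decomposes this problem only when its proximal parameter equals one, which closes the classical route to superlinear convergence. We show that unit steps nevertheless suffice. We construct a deterministic method that accesses $T$ only through inexact evaluations of $(I+T)^{-1}$, at tolerances that it selects. Whenever the problem has a solution and the graph of $T$ is definable in some o-minimal structure, its residual tends to zero R-superlinearly in the total number of evaluations. No error bound, uniqueness or strict complementarity is assumed. The method searches through countably many parameter lists, so the result concerns the asymptotic number of evaluations and not practical running time. It yields a parallel splitting method for sums of operators. We also prove two lower bounds for deterministic splitting methods. Without definability superlinear convergence cannot be guaranteed, and with it no order greater than one can be guaranteed.

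**Keywords.** maximal monotone operator, partial inverse, splitting methods, enlargement, superlinear convergence, o-minimal structure.

**AMS Subject Classification:** 47H05, 65K05, 90C25, 03C64

## 1 Introduction

Let $T$ be a maximal monotone operator on $\mathbb R^d$ and let $A$ be a subspace. We study the primal-dual problem

$$\text{find }(x,y)\in A\times A^\perp\text{ with }y\in T(x).\tag{1}$$

Let subscripts denote orthogonal projections. Spingarn [26] rewrote (1) as $0\in T_A(x+y)$, where the *partial inverse* $T_A$ is the maximal monotone operator defined by

$$y\in T(x)\iff y_A+x_{A^\perp}\in T_A(x_A+y_{A^\perp}).\tag{2}$$

A proximal step $z\mapsto(I+cT_A)^{-1}z$ with $c=1$ costs one evaluation of $(I+T)^{-1}$. When $T$ is a product of operators, this evaluation splits into independent parts.

Burachik, Sagastizábal and Scheimberg [6] made the step inexact by means of the enlargement [5]

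$$T^\varepsilon(x):=\{y:\langle y-y',x-x'\rangle\ge-\varepsilon\text{ whenever }y'\in T(x')\}.\tag{3}$$

They proved linear convergence when $T_A^{-1}$ is Lipschitz continuous at zero; a related inexact method is studied in [10]. Under the same hypothesis, the proximal point method is superlinear if $c_k\to\infty$ [22]. However, as pointed out in [6, §5.1], the decomposition requires $c_k\equiv1$. We ask whether decomposition really costs superlinear convergence, and whether a regularity hypothesis is needed at all.

For general monotone problems in finite dimension, cutting plane methods give a linear rate [20]. Faster rates are known under additional hypotheses.

- The semismooth Newton method needs nonsingular generalized Jacobians [21, 3], and the quasi-Newton scheme of [27] needs differentiability and an error bound.
- Charisopoulos and Davis [9] allow nonisolated solutions, under a linear error bound and uniform semismoothness. The results of [14] and [16] also rest on error bounds, which are of Hölder type in [16].
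- Puiseux expansions have been used for degenerate semidefinite programs [2, 19] and for singular polynomial systems [15].

Neither error bounds of these types nor Puiseux expansions are available in general once exponentials or logarithms appear in the data. For instance, Hölder error bounds can fail over the exponential cone [18].

Our main result, Theorem 4.6, assumes only that (1) has a solution and that $T$ is *tame*, meaning that its graph is definable in some o-minimal structure. We give one method, independent of $T$ and of the structure, whose best residual $r_k$ after $k$ inexact evaluations of $(I+T)^{-1}$ satisfies

$$r_k^{1/k}\to0 .$$

Thus a residual $r$ is reached with $o(\log(1/r))$ evaluations. To our knowledge, no superlinear method was known in this generality. Theorem 5.2 shows that tameness cannot be replaced by strong monotonicity and Lipschitz continuity. It also shows that tame problems can force errors of at least $\exp(-Ck^2\log k)$.

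The proof rescales the problem at each accuracy $\varepsilon$ by a map that, like the partial inverse, respects enlargements. The rescaled problems converge to a self-similar limit. The central step is a rigidity property of this limit: every error in the rescaling that would grow exponentially can be detected with a fixed number of evaluations. As a result, $s$ further digits of accuracy eventually cost only $O(\log^2s)$ evaluations.

The result is asymptotic and assumes exact real arithmetic. The tolerances tend to zero, and suitable parameters are found by enumeration. We give no bound on the length of this search.

Section 2 introduces the residual and the facts that we quote. Section 3 constructs the limit problem and proves its rigidity. Section 4 presents the method and its convergence. Section 5 treats sums of operators, applications and lower bounds.

## 2 The partial inverse residual of a tame operator

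For $u\in\mathbb R^d$ let $x=(I+T)^{-1}u$ and $y=u-x$, and put $F_0(u):=y_A+x_{A^\perp}$. By (2), $F_0=I-(I+T_A)^{-1}$. Hence $F_0$ is firmly nonexpansive and has the same zeros as $T_A$.

An *evaluation* at $u$ with tolerance $\delta>0$ returns any triplet $(\tilde\varepsilon,\tilde x,\tilde y)$ with $\tilde\varepsilon\ge0$ and

$$\tilde y\in T^{\tilde\varepsilon}(\tilde x),\qquad\|\tilde x+\tilde y-u\|^2+2\tilde\varepsilon\le\delta^2.\tag{4}$$

Its *residual* is $r:=\|\tilde y_A+\tilde x_{A^\perp}\|+\delta$. This number bounds $\|\tilde x_{A^\perp}\|$, $\|\tilde y_A\|$ and $\sqrt{2\tilde\varepsilon}$. Expanding the square in (4) and using (3) gives the known estimate [25]

$$\|\tilde x-x\|^2+\|\tilde y-y\|^2\le\delta^2.$$

So an evaluation determines $F_0(u)$ within $\delta$, and $\|F_0(u)\|\le r\le\|F_0(u)\|+2\delta$.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^p$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. We use the following standard facts [11, 13].

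- A definable function of one variable is monotone near $0^+$, so it has a limit there.
- A definable map on an open set is $C^2$ on a dense open definable subset.
- Definable sets have finitely many connected components. Definable families of nonempty sets have definable selections.
- Dimension does not increase under definable maps. A definable set with a $p$-dimensional base and fibres of dimension at most $q$ has dimension at most $p+q$.
- A definable subset of $\mathbb R^p$ has empty interior if and only if its dimension is less than $p$. It is then nowhere dense.

**Lemma 2.1** *Let $\Phi_\varepsilon$, $0<\varepsilon<1$, be a definable family of maps from an open set into a compact set. As $\varepsilon\to0$, it converges pointwise to a definable map $\Phi_0$. On a dense open definable subset, $\Phi_0$ is continuous and the convergence is locally uniform.*

*Proof.* Only the last assertion needs proof. For rational $\eta>0$, the function
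$$\xi\mapsto\sup\{\varepsilon_0\le1:\|\Phi_\varepsilon(\xi)-\Phi_0(\xi)\|\le\eta\text{ for all }\varepsilon<\varepsilon_0\}$$
is positive and definable. Outside a meagre set, $\Phi_0$ and all these functions are continuous. At such a point $\xi$ we have $\Phi_\varepsilon(\xi')\to\Phi_0(\xi)$ as $(\varepsilon,\xi')\to(0,\xi)$. The set where this limit relation fails is definable and meagre, hence nowhere dense. □

We also quote two facts on maximal monotone operators [23, Chapter 12].

**(M1)** Graphical convergence $R_\varepsilon\to R$ is equivalent to pointwise convergence of the resolvents. It implies that the $R_\varepsilon$ are eventually uniformly bounded on compact subsets of $\operatorname{int}\operatorname{dom}R$.

**(M2)** If $\mathcal D=\operatorname{cl}\operatorname{dom}R$ has interior points, then $R$ is single-valued almost everywhere in $\mathcal D$. For any dense subset $O$ of $\mathcal D$ on which $R$ is single-valued,

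$$R(\xi)=\overline{\operatorname{conv}}\{\lim R(\xi_j):O\ni\xi_j\to\xi\}+N_{\mathcal D}(\xi).\tag{5}$$

Throughout Sections 3 and 4, $T$ is tame and $z^*$ is a zero of $T_A$. Let $P_\rho$ be the projection onto the ball of integer radius $\rho\ge\|z^*\|$ about the origin, and put

$$F:=\tfrac12(F_0+I-P_\rho).$$

This map is definable and firmly nonexpansive, it vanishes at $z^*$, and

$$\langle F(u),u-z^*\rangle\ge\|F(u)\|^2,\qquad 2\langle F(u),u-z^*\rangle\ge\|F_0(u)\|^2+\|u-P_\rho u\|^2.\tag{6}$$

In particular $\|F(u)\|\to\infty$ as $\|u\|\to\infty$, so $F$ is onto. We denote its graph by $\Gamma\subset V:=\mathbb R^d\times\mathbb R^d$. Constants below may depend on $F$.

## 3 Rescalings of maximal monotone operators

### 3.1 Frames and the limit operator

Equip $V$ with the form $[(x,w),(x',w')]:=\langle x,w'\rangle+\langle x',w\rangle$. The partial inverse preserves this form, which explains why it commutes with enlargement [6, Lemma 3.1]. We use other maps that preserve the form up to a factor. A *frame of level $\varepsilon>0$* is a map

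$$g(x,w)=\big(c+B(x+\Sigma w),\ \varepsilon B^{-\top}w\big),\qquad B\text{ invertible},\quad\Sigma^\top=-\Sigma.\tag{7}$$

Frames form a group, in which levels multiply. The linear part of $g$ multiplies $[\cdot,\cdot]$ by $\varepsilon$. Hence $g^{-1}\Gamma$ is a maximal monotone graph whose $1$-enlargement corresponds to $F^\varepsilon$.

We regard affine maps and affine vector fields on $V$ as matrices acting on $\mathbb R\times V$. The *distortion* of $g$ is $|g|:=\max\{\|g\|,\|g^{-1}\|\}$. For a matrix $M$, we write $E_a(M)$ for its generalized eigenspace of eigenvalue $a$.

A maximal monotone graph $\Gamma'$ is *$C$-normal*, where $C\ge1$, if it has the following two properties.

- **(N1)** Every $w$ is the second component of a point of $\Gamma'$. If $(x,w)\in\Gamma'$ and $\|w\|\le1/C$, then $\|x\|\le C$.
- **(N2)** If $(x^\pm,\pm w)\in\Gamma'$ and $\langle x^+-x^-,w\rangle<1$, then $\|w\|\le C$.

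The next lemma is a monotone counterpart of the affine normalization of sections of a convex function [8]. It uses a basis of maximal determinant, as in Auerbach's lemma.

**Lemma 3.1** *There is a definable family of frames $g_\varepsilon$ of level $\varepsilon$ such that the graphs $\Gamma_\varepsilon:=g_\varepsilon^{-1}\Gamma$ are $C$-normal, with $C$ depending only on $d$. The matrices $W_\varepsilon:=\varepsilon B_\varepsilon^{-\top}$ satisfy $\|W_\varepsilon\|=O(\sqrt\varepsilon)$.*

*Proof.* Let $\Psi_\varepsilon$ be the set of $w$ for which there are $u^\pm$ with $F(u^\pm)=\pm w$ and $\langle u^+-u^-,w\rangle\le\varepsilon$. (By the transportation formula [7], such a pair certifies that $0\in F^{\varepsilon/2}$ at its midpoint.) The set $\Psi_\varepsilon$ is a closed neighbourhood of $0$, because $F$ is onto and proper. Firm nonexpansiveness gives $\|w\|^2\le\varepsilon/2$ on it.

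Choose definably a matrix $W_\varepsilon$ with columns in $\Psi_\varepsilon$ and with maximal $|\det|$. This fixes $B_\varepsilon$. By Cramer's rule, (N2) holds for any choice of $c$ and $\Sigma$.

Start with $c=0$ and $\Sigma=0$. Let $e_i$ be the coordinate vectors. The rescaled graph contains points $(x_i^\sigma,\sigma e_i)$, $\sigma=\pm1$, with $0\le\langle x_i^+-x_i^-,e_i\rangle\le1$. After a translation in $x$ we have $0\le\sigma\langle x_i^\sigma,e_i\rangle\le\frac12$. For $i\ne j$, monotonicity then gives

$$\tau\langle x_i^\sigma,e_j\rangle+\sigma\langle x_j^\tau,e_i\rangle\le1\qquad(\sigma,\tau=\pm1).$$

The four left-hand sides add up to zero, so each has modulus at most $3$. Put $\Sigma_{ji}=-\Sigma_{ij}:=\langle x_i^+,e_j\rangle$ for $i<j$. All entries of $x_i^\sigma-\sigma\Sigma e_i$ then have modulus at most $6$.

Include this translation and this $\Sigma$ in the frame. Then $\Gamma_\varepsilon$ has uniformly bounded points with second components $\pm e_i$. Monotonicity against these points gives $\|x\|_\infty\le\langle x,w\rangle+O(1)$ for $(x,w)\in\Gamma_\varepsilon$ with $\|w\|\le1$. This proves (N1). □

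**Lemma 3.2** *If $\Gamma'$ and $f\Gamma'$ are $C$-normal and the frame $f$ has level in $[\frac12,2]$, then $|f|$ is bounded in terms of $C$.*

*Proof.* For $\|w\|\le1/(8C)$, the product in (N2) is at most $\frac14$ in either graph, by (N1). It is therefore at most $\frac12$ for the corresponding points of the other graph. By (N2), the action of $f$ on $w$ and its inverse have norm at most $8C^2$. So $B$ and $B^{-1}$ in (7) are bounded. For $(x,w)\in\Gamma'$ with $\|w\|\le1/(8C^3)$, both $x$ and $c+B(x+\Sigma w)$ have norm at most $C$. This bounds first $c$ and then $\Sigma$. □

The following is a classical invariant cone argument.

**Lemma 3.3** *Let $M$ have real spectrum, and let $L_j$ be invertible matrices with $L_j^{-1}L_{j+1}\to2^{-M}$. If $v_j\to v$ and $\|L_jv_j\|\le2^{-j\alpha+o(j)}$, then $v\in\bigoplus_{a\ge\alpha}E_a(M)$.*

*Proof.* Split vectors as $z=z'+z''$, according to the eigenvalues $<\alpha$ and $\ge\alpha$, and suppose that $v'\ne0$. In suitable norms, $2^{-M}$ multiplies $\|z'\|$ by at least $p_1$ and $\|z''\|$ by at most $p_2$, where $p_1>p_2>2^{-\alpha}$.

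Take a cone $\|z''\|\le C\|z'\|$ containing $v$ in its interior. For $j\ge j_0$, the matrix $L_j^{-1}L_{j+1}$ preserves this cone and multiplies $\|z'\|$ by at least $p_2$ on it. Hence $\|L_{j_0}^{-1}L_jv_j\|\ge c\,p_2^{\,j}$ for some $c>0$ and all large $j$, a contradiction. □

**Proposition 3.4** *As $\varepsilon\to0$, the following hold.*

*(i) $\Gamma_\varepsilon$ converges to a normal maximal monotone graph $\Gamma_0$.*

*(ii) For each $\lambda>0$, $g_\varepsilon^{-1}g_{\lambda\varepsilon}\to\gamma(\lambda)=\lambda^{\mathcal X}$, where $\mathcal X$ has real spectrum and $\gamma(\lambda)\Gamma_0=\Gamma_0$. Moreover $|g_\varepsilon|=O(\varepsilon^{-K})$ for some integer $K\ge1$.*

*(iii) As a vector field,*
$$\mathcal X(x,w)=\big(\hat X(x)+\Xi w,\ (I-\hat S^\top)w\big),\tag{8}$$
*where $\Xi$ is skew, $\hat X$ is affine with linear part $\hat S$, and the eigenvalues of $\hat S$ are at most $\frac12$.*

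*Proof.* By (N1), the resolvents of $\Gamma_\varepsilon$ are pointwise bounded. Being definable in $\varepsilon$, they converge, and the limit is firmly nonexpansive. This defines the maximal monotone graph $\Gamma_0$.

By Lemma 3.2, $g_\varepsilon^{-1}g_{\lambda\varepsilon}$ has uniformly bounded distortion for $\lambda\in[\frac12,2]$. Taking products gives the bound on $|g_\varepsilon|$, and definability gives the limit $\gamma(\lambda)$ for every $\lambda$. The map $\gamma$ is a definable homomorphism, so it is continuous and equals $\lambda^{\mathcal X}$ for some $\mathcal X$. Since $g_\varepsilon^{-1}g_{\lambda\varepsilon}\Gamma_{\lambda\varepsilon}=\Gamma_\varepsilon$, the limit preserves $\Gamma_0$.

Suppose that $\mathcal X$ had a nonreal eigenvalue. The values of $\lambda$ for which $\gamma(\lambda)$ has a negative eigenvalue would then form an infinite discrete definable set, which is impossible.

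Differentiating (7) gives (8). We have $W_\varepsilon^{-1}W_{\varepsilon/2}\to2^{-(I-\hat S^\top)}$ and $\|W_\varepsilon\|=O(\sqrt\varepsilon)$. By Lemma 3.3, the eigenvalues of $I-\hat S^\top$ are at least $\frac12$.

It remains to check that $\Gamma_0$ is normal. The bound in (N1) passes to the limit, with a larger constant. The second components of $\Gamma_0$ fill a neighbourhood of $0$ and form a set invariant under $\lambda^{I-\hat S^\top}$, so they fill $\mathbb R^d$. For (N2), let $(x^\pm,\pm w)\in\Gamma_0$ satisfy $\langle x^+-x^-,w\rangle<1$. Choose $(x_\varepsilon^\pm,\pm w/2)\in\Gamma_\varepsilon$. These points are bounded, by (M1) applied to the inverse operators. By monotonicity, their cluster points satisfy $\langle\bar x^+-\bar x^-,w/2\rangle<\frac12$. Property (N2) of $\Gamma_\varepsilon$ now gives $\|w\|\le2C$. □

**Lemma 3.5** *Let $\Gamma'$ be normal and let $N$ be nilpotent. If $\langle w,Nx+b\rangle\le0$ for all $(x,w)\in\Gamma'$, then $N=0$ and $b=0$.*

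*Proof.* If $N=0$, then $b=0$ because $w$ is arbitrary. Otherwise choose $w_0$ with $v:=N^\top w_0\ne0$ and $N^\top v=0$. Taking $w=\pm v$ gives $\langle v,b\rangle=0$. Hence

$$\alpha\big(\langle v,x\rangle+\langle w_0,b\rangle\big)\le0\qquad\text{whenever }(x,\alpha w_0\pm sv)\in\Gamma'.$$

The inverse of $\Gamma'$ has full domain, so it is locally bounded. Let $\alpha\downarrow0$ with the sign $+$, and $\alpha\uparrow0$ with the sign $-$. For every $s>0$ we obtain points $(x^\pm,\pm sv)\in\Gamma'$ with $\langle x^+-x^-,sv\rangle\le0$. This contradicts (N2). □

### 3.2 What evaluations reveal

In the frame $g_\varepsilon$, evaluating $F$ means intersecting $\Gamma_\varepsilon$ with a translate of the subspace $\Lambda_\varepsilon:=\{(x,w):x+\Sigma_\varepsilon w=0\}$. The matrices $\Sigma_\varepsilon$ may be unbounded. For skew $\Sigma$, the map

$$\kappa_\Sigma(x,w):=\big((I-\Sigma^2)^{-1/2}(x+\Sigma w),\ (I-\Sigma^2)^{-1/2}(w+\Sigma x)\big)\tag{9}$$

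is orthogonal and preserves $[\cdot,\cdot]$. The maps $\kappa_\varepsilon:=\kappa_{\Sigma_\varepsilon}$ therefore converge to some $\kappa$, and $\Lambda_\varepsilon\to\Lambda:=\kappa^{-1}(\{0\}\times\mathbb R^d)$. Also $\gamma(\lambda)\Lambda$ is a translate of $\Lambda$.

The set $\kappa_\varepsilon\Gamma_\varepsilon$ is the graph of a continuous single-valued monotone map $R_\varepsilon$. These maps converge graphically to the maximal monotone operator $R$ with graph $\kappa\Gamma_0$. We call $(\xi,y)=\kappa(x,w)$ the *evaluation coordinates*.

The set $\mathcal D:=\operatorname{cl}\operatorname{dom}R$ has interior points. Otherwise it would lie in a hyperplane, and by maximality $\Gamma_0$ would be invariant along a nonzero $(x,w)\in\Lambda$. Note that $\langle x,w\rangle=0$. If $w=0$ this invariance contradicts (N1), and if $w\ne0$ it contradicts (N2).

Let $\mathfrak g$ be the Lie algebra of the group of frames whose linear part preserves $\Lambda$. In evaluation coordinates, a field $\mathcal Y\in\mathfrak g$ has the form

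$$\mathcal Y(\xi,y)=\big(Y(\xi),\ (\ell-N^\top)y+Z(\xi)\big).\tag{10}$$

Here $Y$ and $Z$ are affine, $N$ is the linear part of $Y$, and $\ell$ is the derivative of the level. For $\mathcal X$ we have $\ell=1$, and we write $X$ and $S$ in place of $Y$ and $N$. Let $\phi_\lambda$ be the action of $\gamma(\lambda)$ on $\xi$.

We distinguish three types of points, using Lemma 2.1.

- $O_1$ is a dense open definable subset of $\operatorname{int}\mathcal D$ on which $R$ is single-valued and $C^1$, and on which $R_\varepsilon\to R$ locally uniformly.
- Outside $\mathcal D$ we have $\|R_\varepsilon\|\to\infty$. Let $O_\infty$ be a dense open definable subset of $\mathbb R^d\setminus\mathcal D$ on which $R_\varepsilon/\|R_\varepsilon\|$ converges locally uniformly to a field $v$. Put $\chi(\xi,\xi'):=\lim\|R_\varepsilon(\xi')\|/\|R_\varepsilon(\xi)\|$, and let $O'$ be the open set of $\xi\in O_\infty$ such that $0<\chi(\xi,\cdot)<\infty$ near $\xi$. On each component of $O'$, fix a point $\xi_0$. There $R_\varepsilon/\|R_\varepsilon(\xi_0)\|$ converges to the monotone field $t:=\chi(\xi_0,\cdot)\,v$. Let $O_2$ be a dense open definable subset of $O'$ on which $t$ is $C^1$ and the convergence is locally uniform.
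- $O_3:=O_\infty\setminus\operatorname{cl}O'$.

The union $O$ of $O_1$, $O_2$ and $O_3$ is open and dense. Monotonicity gives

$$\langle v(\xi),\xi-\xi'\rangle\ge0\qquad(\xi\in O_\infty,\ \xi'\in\mathcal D).\tag{11}$$

For $\xi\in O_\infty$, the definable function $m(\varepsilon):=\|R_\varepsilon(\xi)\|$ tends to infinity. It grows at most like a power of $1/\varepsilon$, by Proposition 3.4(ii). So $\lim m(\lambda\varepsilon)/m(\varepsilon)$ is positive and finite, and it is multiplicative and monotone in $\lambda$. It therefore equals $\lambda^{-\theta}$ for some $\theta=\theta(\xi)\ge0$. The exponent $\theta$ is constant on each component of $O'$.

The map $\kappa_\varepsilon g_\varepsilon^{-1}g_{\lambda\varepsilon}\kappa_{\lambda\varepsilon}^{-1}$ sends the graph of $R_{\lambda\varepsilon}$ onto that of $R_\varepsilon$, and preserves the $y$-direction. Its action $\phi_{\varepsilon,\lambda}$ on $\xi$ tends to $\phi_\lambda$, and

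$$R_\varepsilon(\phi_{\varepsilon,\lambda}\xi)/m(\varepsilon)\ \longrightarrow\ \lambda^{(1-\theta)I-S^\top}v(\xi).\tag{12}$$

**Lemma 3.6** *The following hold.*

*(i) On $O_2$, $Dt\,X+S^\top t=(1-\theta)t$.*

*(ii) On $O_3$, $\langle v,X\rangle=0$.*

*(iii) On $O_\infty$, $v$ is orthogonal to $E_a(S)$ for every $a>(1-\theta)/2$.*

*Proof.* On $O_2$, (12) reads $t(\phi_\lambda\xi)=\lambda^{(1-\theta)I-S^\top}t(\xi)$ for $\lambda$ near $1$. Differentiation gives (i).

For (ii), suppose that $\langle v(\xi),X(\xi)\rangle\ne0$. Choose $\lambda_\pm$ near $1$ and on opposite sides of it, and put $\xi_\pm:=\phi_{\lambda_\pm}\xi$. Let $v_-$ be the right-hand side of (12) at $\lambda_-$. We can arrange that

$$\langle v(\xi'),\xi_+-\xi'\rangle>0\quad\text{and}\quad\langle v_-,\xi'-\xi_-\rangle>0\qquad\text{for all }\xi'\text{ near }\xi.$$

Monotonicity of $R_\varepsilon$ between $\xi'$ and $\phi_{\varepsilon,\lambda_+}\xi$, together with (12), bounds $\|R_\varepsilon(\xi')\|/m(\varepsilon)$ from above. Monotonicity between $\xi'$ and $\phi_{\varepsilon,\lambda_-}\xi$ bounds it away from zero. Hence $\xi\in O'$.

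For (iii), let $(u,F(u))$ be the point of $\Gamma$ corresponding to $(\xi,R_\varepsilon(\xi))$. The point $(z^*,0)$ has bounded coordinates in $g_\varepsilon$, by (N1). So (6) gives

$$\|F(u)\|^2\le\langle F(u),u-z^*\rangle=O(\varepsilon\,m(\varepsilon)).$$

Since $\|W_\varepsilon\|=O(\sqrt\varepsilon)$, we have $F(u)=L_\varepsilon R_\varepsilon(\xi)+O(\sqrt\varepsilon)$, where $L_\varepsilon$ is the linear action of $g_\varepsilon\kappa_\varepsilon^{-1}$ on $\{0\}\times\mathbb R^d$. Along $\varepsilon=2^{-j}$ it follows that

$$\|L_\varepsilon R_\varepsilon(\xi)\|/m(\varepsilon)\le\varepsilon^{(1+\theta)/2+o(1)}.$$

Also $L_\varepsilon^{-1}L_{\varepsilon/2}\to2^{-(I-S^\top)}$. By Lemma 3.3, $v(\xi)$ lies in the sum of the spaces $E_a(S^\top)$ with $a\le(1-\theta)/2$. □

The *local picture* at $\xi\in O$ consists of the type of $\xi$ and the following germ:

- on $O_1$, the germ of the graph of $R$;
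- on $O_2$, the germ of $t$, up to a positive constant factor;
- on $O_3$, the germ of the direction of $v$.

Frames preserving $\Lambda$ transport local pictures, with $t$ and $v$ treated as covector fields. By (12), $\gamma(\lambda)$ carries the picture at $\xi$ to the picture at $\phi_\lambda\xi$ whenever both points lie in $O$.

Let $\mathfrak s_\xi\subset\mathfrak g$ be the space of fields (10) that preserve the local picture at $\xi$. According to the type, this means that near $\xi$

$$\mathcal Y\text{ is tangent to the graph of }R;\qquad Dt\,Y+N^\top t=\mu t\text{ for a constant }\mu;\qquad\langle v,Y\rangle=0.$$

We have $\mathfrak s_\xi\subset\mathfrak s_{\xi'}$ for $\xi'$ near $\xi$. By comparing dimensions, $\mathfrak s_\xi$ is locally constant on a dense open set $O^*\subset O$. Define

$$\mathfrak s:=\bigcap_{\xi\in O^*}\mathfrak s_\xi .$$

Equivalently, $\mathfrak s$ consists of the fields that belong to $\mathfrak s_\xi$ for a dense set of $\xi$. It is therefore invariant under conjugation by $\gamma(\lambda)$, and hence under $\operatorname{ad}\mathcal X$. It contains $\mathcal X$, by Lemma 3.6.

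### 3.3 Rigidity

The fields in $\mathfrak s$ are those that evaluations at generic points cannot detect. They need not be symmetries of $\Gamma_0$, since they may move a jump of $R$ or a part of $\partial\mathcal D$. We show that none of them is amplified exponentially by rescaling. Put

$$\mathcal F_a:=\bigoplus_{b\le a}E_b(\mathcal X)\subset\mathbb R\times V.$$

**Proposition 3.7** *Every $\mathcal Y\in\mathfrak s$ preserves all the subspaces $\mathcal F_a$.*

*Proof.* It suffices to show that $\operatorname{ad}\mathcal X$ has no positive eigenvalue on $\mathfrak s$. So let $\mathcal Y\in\mathfrak s$ satisfy $\mathcal X\mathcal Y-\mathcal Y\mathcal X=\beta\mathcal Y$ with $\beta>0$. Being a commutator, $\mathcal Y$ has $\ell=0$. The relation gives

$$SY-NX=\beta Y.\tag{13}$$

On $O_2$ the constant $\mu$ is unchanged under conjugation by $\gamma(\lambda)$, for $\lambda$ near $1$. Since this conjugation multiplies $\mathcal Y$ by $\lambda^\beta$, we have $\mu=0$.

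We study the functions $Q_1(q):=[\mathcal Y(q),\mathcal Y(q)]$ and $Q_2(q):=[\mathcal X(q),\mathcal Y(q)]$ on $V$. In evaluation coordinates, (10) and (13) give

$$Q_1=-2\langle y,NY(\xi)\rangle+\cdots,\qquad Q_2=\langle y,(1+\beta-2S)Y(\xi)\rangle+\cdots,\tag{14}$$

where the omitted terms depend only on $\xi$.

We next compute these functions in the coordinates $(x,w)$. The operator $\mathcal L:\Theta\mapsto\hat S\Theta+\Theta\hat S^\top-\Theta$ on skew matrices has eigenvalues of the form $a+b-1\le0$, where $a,b$ are eigenvalues of $\hat S$. Its generalized kernel consists of matrices with range in $E_{1/2}(\hat S)$. A change of coordinates $(x,w)\mapsto(x+\Theta w,w)$ preserves normality, and it changes $\Xi$ in (8) by an arbitrary element of the range of $\mathcal L$. So we may assume that $\operatorname{ran}\Xi\subset E_{1/2}(\hat S)$.

Write $\mathcal Y=(\hat Y(x)+\Theta w,-\hat N^\top w)$, where $\hat N$ is the linear part of $\hat Y$. The commutation relation gives

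$$\hat S\hat Y-\hat N\hat X=\beta\hat Y,\qquad\mathcal L\Theta-\hat N\Xi-\Xi\hat N^\top=\beta\Theta .$$

By the first identity, $\hat N$ maps $E_a(\hat S)$ into $E_{a+\beta}(\hat S)$. Thus $\hat N$ is nilpotent and $\hat N\Xi=0$. The second identity becomes $\mathcal L\Theta=\beta\Theta$, so $\Theta=0$. Therefore

$$Q_1=-2\langle w,\hat N\hat Y(x)\rangle,\qquad Q_2=\langle w,(1+\beta-2\hat S)\hat Y(x)\rangle.\tag{15}$$

Both affine maps of $x$ in (15) have nilpotent linear part.

Finally, $\partial\mathcal D$ has a dense relatively open subset $\partial'$ that is a $C^2$ hypersurface. Let $\nu$ be its outer unit normal. The derivative $D\nu$ is symmetric and positive semidefinite on tangent vectors. By (11), $v(\xi_j)\to\nu(\xi)$ whenever $O_\infty\ni\xi_j\to\xi\in\partial'$. By (5), applied to the subdifferential of a gauge of $\mathcal D$, every normal cone of $\mathcal D$ is generated by limits of the vectors $\nu$.

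*Step 1: $Q_1\equiv0$.* Over $O_1\cap O^*$ the field $\mathcal Y$ is tangent to a monotone graph, so $Q_1\ge0$ there. On $O_2$ we have $0\le\langle Dt\,Y,Y\rangle=-\langle t,NY\rangle$. Hence $\langle\nu,NY\rangle\le0$ on $\partial'\cap\operatorname{cl}O_2$.

The rest of $\partial'$ is relatively open and lies in $\operatorname{cl}O_3$, so $\langle\nu,Y\rangle=0$ on it. Differentiating along $Y$ gives $\langle\nu,NY\rangle=-\langle D\nu\,Y,Y\rangle\le0$ there too.

By (5) and (14), $Q_1\ge0$ on all of $\Gamma_0$. Lemma 3.5 and (15) yield $\hat N\hat Y\equiv0$. So $Q_1\equiv0$, and by (14), $NY\equiv0$. Let $U$ be the span of the values of $Y$. Then $\operatorname{ran}N\subset U$ and $NU=0$. Also $SU\subset U$, by (13).

*Step 2: all normals to $\mathcal D$ are orthogonal to $U$.* On $O_2$, the symmetric part of $Dt$ is positive semidefinite and $\langle Dt\,Y,Y\rangle=0$. Using Lemma 3.6(i) and (13), we obtain

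$$0=\langle Dt\,X,Y\rangle+\langle Dt\,Y,X\rangle=\langle t,(1-\theta+\beta-2S)Y\rangle .$$

The hypersurface $\partial'$ is covered by finitely many closed sets, namely $\operatorname{cl}O_3$ and the closures of the components of $O_2$. The relative interiors of their traces have a dense union in $\partial'$. On each of these interiors $\langle\nu,PY\rangle=0$, where $P=I$ or $P=1-\theta+\beta-2S$ with constant $\theta$.

Put $Y':=PY$ and $N':=PN$. Then $N'Y'=0$ and $N'^2=0$. For tangent vectors $z$, differentiation gives

$$\langle D\nu\,z,Y'\rangle+\langle\nu,N'z\rangle=0 .$$

Taking $z=Y'$ shows that $D\nu\,Y'=0$. Hence $\langle\nu,N'z\rangle=0$ for all tangent $z$, so $N'^\top\nu$ is a multiple of $\nu$. As $N'$ is nilpotent, $N'^\top\nu=0$. Thus $\nu$ is orthogonal to all values of $Y'$, that is, to $PU$.

If $P=I$, this gives $\nu\perp U$. Otherwise $U\subset PU+E_a(S)$ with $a=(1-\theta+\beta)/2$, and $\nu\perp E_a(S)$ by Lemma 3.6(iii). So $\nu\perp U$ in both cases, and the claim follows by density.

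*Step 3: $\mathcal Y=0$.* Over $O_1\cap O^*$, both $\mathcal X$ and $\mathcal Y$ are tangent to the graph. The form $[\cdot,\cdot]$ is positive semidefinite on its tangent spaces, so $Q_1=0$ implies $Q_2=0$ there. The field $(1+\beta-2S)Y$ takes values in $U$. By Step 2, (5) and (14), $Q_2$ vanishes on all of $\Gamma_0$.

Lemma 3.5 and (15) give $(1+\beta-2\hat S)\hat Y\equiv0$. The eigenvalues of $\hat S$ are at most $\frac12$, so $\hat Y\equiv0$. Hence $\mathcal Y=0$. □

## 4 A superlinear method of partial inverses

The method does not know $g_\varepsilon$. It works with a frame $h=g_\varepsilon e$, where the *error* $e$ is a frame of level one. In this section, a value of $F$ requested at level $\varepsilon$ is obtained from (4) with $\delta=\varepsilon^{K+1}$. By Proposition 3.4(ii), if $|e|$ stays bounded, the resulting errors in the coordinates of $h$ tend to zero with $\varepsilon$.

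### 4.1 Recovering a frame

We first show that an error of distortion $D$ can be repaired at a cost polynomial in $\log D$. The next lemma is a variant of the usual analysis of cutting plane methods; compare [20].

**Lemma 4.1** *Let $M:\mathbb R^d\to\mathbb R^d$ be continuous and monotone, and let $\Delta\ge2$. Suppose that $\|M\|\le\Delta$ on some ball $\mathcal B\subset B(0,\Delta)$ of radius $1/\Delta$. Then the zero of $M+I$ can be found within $1/\Delta$ from $O(\log\Delta)$ sufficiently accurate values of $M$.*

*Proof.* Put $\Phi:=M+I$. Its zero $\bar\xi$ lies in $B(0,3\Delta)$. Let $0<\tau<\frac12$. Run the ellipsoid method from this ball, with centres $\xi_j$ and cuts $\langle\Phi_j,\xi-\xi_j\rangle\le0$, where $\|\Phi_j-\Phi(\xi_j)\|\le\tau$. Stop when $\Phi_j=0$ or when the volume is less than that of $\tau\mathcal B$. This takes $n=O(\log(\Delta/\tau))$ steps.

By strong monotonicity, $\bar\xi$ belongs to the convex set

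$$\mathcal S:=\{\xi\in B(0,3\Delta):\langle\Phi_j,\xi_j-\xi\rangle\ge\tfrac12\|\xi_j-\xi\|^2-\tfrac12\tau^2\text{ for all }j\}.$$

Let $\xi\in\mathcal S$. By the stopping rule, $\langle\Phi_j,(1-\tau)\xi+\tau b-\xi_j\rangle\ge0$ for some $j$ and some $b\in\mathcal B$. Monotonicity gives

$$(1-\tau)\langle\Phi_j,\xi_j-\xi\rangle\le\tau\langle\Phi_j,b-\xi_j\rangle\le3\Delta\tau\,(4\Delta+\|\xi_j-\xi\|).$$

Hence $\|\xi_j-\xi\|=O(\Delta\sqrt\tau)$. The connected set $\mathcal S$ is thus covered by $n$ balls of this radius, and its diameter is $O(n\Delta\sqrt\tau)$. Take $\tau$ to be a small multiple of $\Delta^{-5}$ and return any point of $\mathcal S$. □

**Proposition 4.2** *There is $D_0\ge2$ with the following property. For each integer $D\ge2$, a procedure with finitely many rational parameters does the following for all small $\varepsilon$. Given $h=g_\varepsilon e$ with $|e|\le D$, it returns $h'=g_\varepsilon e'$ with $|e'|\le D_0$, after $O(\log^2D)$ evaluations.*

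*Proof.* For $w\in\mathbb R^d$, let $\bar w$ denote the second component of $e(0,w)$.

*Inverting $F$.* Fix $C_2$ and $\eta\in(0,1)$, and suppose that $\|\bar w\|\le C_2$. We claim that $O(\log D)$ evaluations produce a point $x(w)$ such that $e(x(w),w)$ is within $\eta$ of $\Gamma_\varepsilon$.

By (M1) and (N1), $h^{-1}\Gamma$ contains a point $(x_0,w)$ with $\|x_0\|=O(D)$. For $\mu\ge1$, let $\Gamma'$ be the preimage of $\Gamma$ under $(x',w')\mapsto h(\mu x',w+w'/\mu)$. Let $(\bar x,-\bar x)$ be the point of $\Gamma'$ on the antidiagonal. Monotonicity against $(x_0/\mu,0)$ gives $\|\bar x\|\le\|x_0\|/\mu$. So $e(\mu\bar x,w)$ is within $O(D^2/\mu^2)$ of $\Gamma_\varepsilon$. Choose $\mu$ to be a large multiple of $D$.

If $\Sigma$ is the skew matrix of $h$, the map $\kappa_{\Sigma/\mu^2}$ preserves the antidiagonal. It turns $\Gamma'$ into the graph of a continuous monotone map $M$, each value of which costs one evaluation. This graph differs from that of $R_\varepsilon$ by an affine map of distortion $D^{O(1)}$ that preserves the $y$-direction. Moreover $R_\varepsilon$ is uniformly bounded on a fixed ball inside $\mathcal D$. So Lemma 4.1 applies with $\Delta=D^{O(1)}$, and it gives $\bar x$ to the accuracy that we need. This proves the claim.

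*Finding a basis.* Call $w$ *accepted* if $\langle x(w)-x(-w),w\rangle\le\frac12$. This product is invariant under $e$. By (M1), we can choose $C_1\ge1$, larger than the constant in (N2) for $\Gamma_0$, so that $\|\bar w\|\le1/C_1$ implies acceptance. Put $C_2:=2dC_1$. For small $\eta$ and $\varepsilon$, an accepted $w$ with $\|\bar w\|\le C_2$ satisfies $\|\bar w\|\le C_1$. Otherwise a passage to the limit would contradict (N2).

We use the exchange procedure of [1]. Start with $W=I/D$, and let $\bar W$ be the matrix obtained by applying $w\mapsto\bar w$ to the columns of $W$. Fix a finite rational net of $\{\omega:\|\omega\|_\infty=2\}$ with mesh $1/(2dC_1^2)$ in the sup norm. If $W\omega$ is accepted for some $\omega$ in the net, substitute it for a column $i$ with $|\omega_i|=2$, and repeat.

The columns of $\bar W$ always have norm at most $C_1$. Each exchange doubles $|\det\bar W|$, which is initially at least $D^{-2d}$. So the process stops after $O(\log D)$ exchanges. At that time $\|\bar W\omega\|>1/C_1$ on the net, and hence $\|\bar W\omega\|\ge1/(2C_1)$ whenever $\|\omega\|_\infty=2$. Thus $\bar W$ and $\bar W^{-1}$ are bounded independently of $D$.

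*Completing the frame.* Let $c:=x(0)$. Let $G$ be the matrix with columns $W^\top(x(We_i)-c)$, and let $\Sigma_1$ be its skew part. Put $f(x,w):=(c+W^{-\top}(x+\Sigma_1w),Ww)$ and $h':=hf$.

The frame $e'=ef$ acts on $w$ by $\bar W$. It maps $(0,0)$ and the points $((G-\Sigma_1)e_i,e_i)$ to within $\eta$ of $\Gamma_\varepsilon$, hence into a fixed bounded set. So its translation is bounded. If $\Sigma'$ is its skew matrix, then $(G-\Sigma_1)+\Sigma'$ is bounded as well. Since $G-\Sigma_1$ is symmetric, $\Sigma'$ is bounded. □

Let $\mathcal E$ be the compact set of frames of level one with distortion at most $D_0$.

### 4.2 Predicting the next frame

To *probe* $p\in V$ in a frame $h$, we evaluate $F$ at the first component $u$ of $h(p)$ and form $q:=h^{-1}(u,F(u))$. The *record* of a pair $\pi=(p,p')$ consists of:

- the unit vectors along $(1,q)$ and $(1,q')$;
- the ratio $\|(1,q')\|/\|(1,q)\|$, regarded as an element of $[0,\infty]$;
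- the subspace $\{x+\Sigma w=0\}$ of $h$.

Records lie in a compact semialgebraic set, on which frames act continuously. Let $o_\varepsilon(\pi)$ be the exact record in the frame $g_\varepsilon$. The exact record in the frame $g_\varepsilon e$ is then $e^{-1}o_\varepsilon(e\pi)$.

Say that $p$ *lies over* $\xi$ if $\xi$ is the first component of $\kappa p$. By Lemma 2.1, $o_\varepsilon$ converges locally uniformly to a continuous map $o_0$ on a dense open definable set $\Omega\subset V^2$ of pairs lying over $O\times O$. The record $o_0(\pi)$ determines $\Lambda$. At each of the two underlying points, it determines $R$ if the point is in $O_1$, and $v$ otherwise. If both points are outside $\mathcal D$, it also determines $\chi$; here we shrink $\Omega$ so that the ratios defining $\chi$ converge locally uniformly.

Fix a finite list of pairs. A *limit record* of $e\in\mathcal E$ is a limit of lists of computed records in frames $g_{\varepsilon_j}e_j$, where $\varepsilon_j\to0$ and $e_j\to e$ in $\mathcal E$.

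**Proposition 4.3** *There is a finite list of rational pairs with the following properties.*

*(i) If $e,e'\in\mathcal E$ have a common limit record, then $f=ee'^{-1}$ preserves every $\mathcal F_a$.*

*(ii) For small $\varepsilon$ and every $e\in\mathcal E$, some probe in the frame $g_\varepsilon e$ has residual $O(\sqrt\varepsilon)$.*

*Proof.* For $e,e'\in\mathcal E$, compare the continuous maps $\pi\mapsto e^{-1}o_0(e\pi)$ and $\pi\mapsto e'^{-1}o_0(e'\pi)$ on $e^{-1}\Omega\cap e'^{-1}\Omega$. Call $\pi\in V^2$ *exceptional* for $(e,e')$ unless the two maps are defined at $\pi$ and either differ at $\pi$ or agree near $\pi$. The exceptional sets form a definable family of nowhere dense sets.

Let $n>2\dim\mathcal E$. The $n$-tuples all of whose members are exceptional for one and the same $(e,e')$ form a set of dimension at most

$$2\dim\mathcal E+n(4d-1)<4dn.$$

So every nonempty open set $\mathcal U\subset V^2$ contains a rational $n$-tuple outside this set. If the list includes that tuple, we have the following implication.

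$(*)$ If $e$ and $e'$ have a common limit record, the two maps agree on a nonempty open subset of $\mathcal U$.

By compactness, it suffices to fix $e_0,e_0'\in\mathcal E$ and to find finitely many sets $\mathcal U$ that ensure (i) for all $(e,e')$ near $(e_0,e_0')$. Put $f_0:=e_0e_0'^{-1}$.

Suppose first that $f_0$ fails to preserve $\Gamma_0$ or the direction $\Lambda$. Then the two maps for $(e_0,e_0')$ differ at some $\pi$. This is clear if $f_0$ moves $\Lambda$. Otherwise it follows from (M2), because $\mathcal D$ and the generic values of $R$ determine $R$. For a small neighbourhood $\mathcal U$ of $\pi$, nearby $e,e'$ have no common limit record, by $(*)$.

Suppose now that $f_0$ preserves both $\Gamma_0$ and $\Lambda$. The frames $\gamma(\lambda)^{-1}f_0\gamma(\lambda)$ have level one and preserve $\Gamma_0$, so they are bounded, by Lemma 3.2. Letting $\lambda\to0$ shows that $f_0$ preserves every $\mathcal F_a$.

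Choose finitely many $\xi_i\in O^*$ with $\bigcap_i\mathfrak s_{\xi_i}=\mathfrak s$. After a small perturbation, their preimages under the action of $f_0$ lie in $O$. Take balls $\mathcal B_i\subset O^*$ about $\xi_i$, and balls $\mathcal B_i'\subset O$ about these preimages. Choose $\mathcal U_i$ so that, for $(e,e')$ near $(e_0,e_0')$, the pairs in $e\,\mathcal U_i$ lie over $\mathcal B_i\times\mathcal B_i$ and those in $e'\mathcal U_i$ lie over $\mathcal B_i'\times\mathcal B_i'$.

Let such $e,e'$ have a common limit record. By $(*)$, $f$ preserves $\Lambda$ and carries a local picture in $\mathcal B_i'$ to a local picture in $\mathcal B_i$. Indeed, type 1 is recognized by the finiteness of the limit point. On a ball of type 2 the ratio $\chi$ is positive and finite, and this property on an open set of pairs excludes type 3. In type 2, $v$ and $\chi$ determine $t$ up to a constant factor.

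Since $\mathcal X$ preserves all local pictures, it follows that $f\mathcal Xf^{-1}\in\mathfrak s_{\xi_i}$ for every $i$. So $f\mathcal Xf^{-1}\in\mathfrak s$. By Proposition 3.7, the subspace $f^{-1}\mathcal F_a$ is invariant under $\mathcal X$. It is close to $f_0^{-1}\mathcal F_a=\mathcal F_a$, so it meets $\bigoplus_{b>a}E_b(\mathcal X)$ only at zero. It therefore equals $\mathcal F_a$. This proves (i).

For (ii), add finitely many rational points so that, for every $e\in\mathcal E$, one of them is mapped by $e$ over a fixed compact subset of $\operatorname{int}\mathcal D$. By (M1), the corresponding point of $\Gamma_\varepsilon$ is bounded. Hence $\langle F(u),u-z^*\rangle=O(\varepsilon)$, and (6) gives $\|F_0(u)\|=O(\sqrt\varepsilon)$. □

The list of pairs does not depend on the factor by which we now reduce the level. A *table* is a finite family of rational balls in the space of lists of records, each labelled with a rational frame.

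**Corollary 4.4** *For each integer $s\ge2$ put $\lambda:=2^{-s}$. There are an integer $D=O(s^{4d})$ and a table, with labels of level $\lambda$, that have the following property for small $\varepsilon$. If $h=g_\varepsilon e$ with $e\in\mathcal E$, then the list of records in $h$ lies in some ball of the table. The label $\hat f$ of any such ball satisfies $|g_{\lambda\varepsilon}^{-1}h\hat f|\le D$.*

*Proof.* Write $\gamma=\gamma(\lambda)$. If $f\in\mathcal E\mathcal E^{-1}$ preserves every $\mathcal F_a$, the Jordan form of $\mathcal X$ gives $|\gamma^{-1}f\gamma|\le Cs^{4d}$.

Let $\omega$ be a limit record of some $e'$, and choose a rational frame $\hat f$ of level $\lambda$ with $|\gamma^{-1}e'\hat f|\le2$. If $\omega$ is also a limit record of $e$, then Proposition 4.3(i) gives

$$|\gamma^{-1}e\hat f|=|\gamma^{-1}(ee'^{-1})\gamma\cdot\gamma^{-1}e'\hat f|\le2Cs^{4d}.$$

Take $D>2Cs^{4d}$, and recall that $g_{\lambda\varepsilon}^{-1}g_\varepsilon\to\gamma^{-1}$. By compactness of $\mathcal E$, the label $\hat f$ is valid on some rational ball containing $\omega$, for all small $\varepsilon$.

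The set of all limit records is compact, so finitely many such balls cover it. For small $\varepsilon$ they contain all lists of records that can occur. □

### 4.3 The algorithm

A *parameter list* $\mathcal P$ is a finite collection of rational data. It specifies:

- the numbers $\rho$, $K$ and $\lambda$, and an initial frame $h_0$;
- a list of pairs and a table;
- the parameters of the procedure in Proposition 4.2;
- a bound on the number of evaluations per iteration.

There are countably many parameter lists.

**Rescaled Partial Inverse Method rPIM($\mathcal P$)**

**Step 0.** (Initialization) Set $h:=h_0$.

**Step 1.** (Probing) Compute the records of the listed pairs in the frame $h$.

**Step 2.** (Prediction) Find the first ball of the table that contains these records, and let $\hat f$ be its label.

**Step 3.** (Recovery) Apply the procedure of Proposition 4.2 to $h\hat f$. Call the result $h$ and return to Step 1.

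The run *aborts* if a step cannot be carried out or the bound on evaluations is exceeded. □

**Proposition 4.5** *For each $j\ge1$ there are a list $\mathcal P$ and an integer $C$ with the following property. The run of rPIM($\mathcal P$) never aborts, and its smallest residual after $k$ evaluations is at most $C\,2^{-4^jk}$ for all $k\ge1$.*

*Proof.* Fix $s$, and take the data of Propositions 4.2 and 4.3 and Corollary 4.4. Let $\varepsilon_0$ be a small rational number, and let $h_0$ be a rational frame in $g_{\varepsilon_0}\mathcal E$. By induction, iteration $i$ starts with a frame in $g_\varepsilon\mathcal E$, where $\varepsilon=2^{-si}\varepsilon_0$. It produces a residual $O(2^{-si/2})$ and uses at most $n_s=O(\log^2s)$ evaluations. Choose $s$ with $s/(2n_s)\ge4^j$. □

We remove the dependence on $\mathcal P$ by universal search, in the manner of Levin [17]. Fix an enumeration of all pairs $(\mathcal P,C)$.

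**Universal method rPIM**

*Process $j$* runs rPIM($\mathcal P$) for the pairs $(\mathcal P,C)$, one after the other. It moves to the next pair as soon as the current run aborts, or as soon as the smallest residual of that run after $k$ evaluations exceeds $C\,2^{-4^jk}$.

The processes $j=1,2,\dots$ are interleaved. Evaluation number $k$ is assigned to process $j$ when $k$ is an odd multiple of $2^{j-1}$.

After $k$ evaluations, the output $(\tilde\varepsilon_k,\tilde x^k,\tilde y^k)$ is a triplet with the smallest residual $r_k$ found so far. □

**Theorem 4.6** *Let $T$ be maximal monotone on $\mathbb R^d$, with graph definable in some o-minimal structure, and suppose that (1) has a solution. For any answers satisfying (4), the outputs of rPIM have the following properties.*

*(i) $\tilde y^k\in T^{\tilde\varepsilon_k}(\tilde x^k)$, and*
$$\max\{\|\tilde x^k_{A^\perp}\|,\ \|\tilde y^k_A\|,\ \sqrt{2\tilde\varepsilon_k}\}\le r_k,\qquad\lim_{k\to\infty}r_k^{1/k}=0 .$$

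*(ii) Suppose in addition that, for some $a,\alpha>0$, $\operatorname{dist}(z,T_A^{-1}(0))\le a\|w\|^\alpha$ whenever $w\in T_A(z)$ and $\|w\|$ is small. Then the distance from $(\tilde x^k_A,\tilde y^k_{A^\perp})$ to the solution set of (1) also tends to zero R-superlinearly.*

*Proof.* By Proposition 4.5, process $j$ discards only finitely many pairs, each after finitely many evaluations. It then keeps one pair forever. It receives at least $2^{-j}k-1$ of the first $k$ evaluations. So $r_k\le C_j2^{-2^jk}$ for some $C_j$. Since $j$ is arbitrary, (i) follows.

For (ii), let $u$ be the point at which the output was computed. Then $F_0(u)\in T_A(u-F_0(u))$ and $\|F_0(u)\|\le r_k$. The point $u-F_0(u)$ is within $r_k$ of $\tilde x^k_A+\tilde y^k_{A^\perp}$. So the distance in question is eventually at most $r_k+ar_k^\alpha$. □

**Remark 4.7** One may give every second evaluation to the method of [6], with $c_k\equiv1$. This preserves Theorem 4.6, and it also provides the convergent sequence of [6] on solvable problems that are not tame.

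## 5 Deriving a splitting method

### 5.1 The algorithm

Let $T_1,\dots,T_n$ be maximal monotone on $\mathbb R^p$, and consider the problem

$$\text{find }x\text{ such that }0\in T_1(x)+\dots+T_n(x).\tag{16}$$

As in [26, 6], this is (1) for $T=T_1\times\dots\times T_n$ and the diagonal subspace $A$. A *round* at $(u_1,\dots,u_n)$ consists of $n$ independent computations of triplets with

$$\tilde y_i\in T_i^{\tilde\varepsilon_i}(\tilde x_i),\qquad\|\tilde x_i+\tilde y_i-u_i\|^2+2\tilde\varepsilon_i\le\delta^2/n .$$

By [6, Lemma 3.3], a round is an evaluation (4) with $\tilde\varepsilon=\sum_i\tilde\varepsilon_i$. Theorem 4.6 therefore gives the following result.

**Corollary 5.1** *Suppose that (16) has a solution and that the graphs of the $T_i$ are definable in a common o-minimal structure. After $k$ rounds, rPIM returns $\tilde y_i^k\in T_i^{\tilde\varepsilon_{i,k}}(\tilde x_i^k)$, $i=1,\dots,n$, such that*

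$$\Big(\max_{i,j}\|\tilde x_i^k-\tilde x_j^k\|+\Big\|\sum_i\tilde y_i^k\Big\|+\sum_i\tilde\varepsilon_{i,k}\Big)^{1/k}\longrightarrow0 .\qquad\square$$

Maximality of the sum is not needed, and each $T_i$ is accessed only through its resolvent with parameter one.

### 5.2 Fields of application

The structure $\mathbb R_{\mathrm{an},\exp}$, generated by the exponential and the restricted analytic functions, is o-minimal [12]. Subdifferentials of definable convex functions and normal cones to definable convex sets are definable. So Corollary 5.1 covers the following problems whenever a primal-dual solution exists.

*Conic programs.* These may involve products of polyhedral, second-order, semidefinite, power and exponential cones. The resolvent of a normal cone is the projection onto the set.

*Multistage stochastic programs.* These have finitely many scenarios and closed proper convex costs built from, for example, polynomial, entropic or logistic terms. Here Theorem 4.6 applies with $A$ the nonanticipativity subspace.

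*Monotone variational inequalities and complementarity problems.* The continuous map and the closed convex set must be definable. The map need not be a gradient.

### 5.3 Limits of splitting methods

We finish by showing that tameness cannot be dropped, and that R-superlinear convergence cannot be improved to any order greater than one. The bounds hold even if arbitrary proximal parameters are allowed. The proof is an adversary argument of the kind used for root finding in [4, 24].

**Theorem 5.2** *Consider any deterministic method for (16) with $n=2$ and $p=1$. Suppose that it obtains exact values $(I+\eta T_i)^{-1}(z)$, with $i$, $\eta>0$ and $z$ chosen adaptively, and that it proposes a point $x^k$ after $k$ values. For each of the following statements, there are functions $T_1,T_2:\mathbb R\to\mathbb R$, with all difference quotients in $[\frac13,3]$, for which it holds. Here $x^*$ is the zero of $T_1+T_2$.*

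*(i) $|x^k-x^*|\ge16^{-k-1}$ for all $k$.*

*(ii) $T_1$ and $T_2$ are definable in $\mathbb R_{\mathrm{an},\exp}$, and $|x^k-x^*|\ge\exp(-Ck^2\log k)$ for all $k\ge2$, with an absolute constant $C$.*

*Proof.* Let $\varphi,\psi$ be $\frac12$-Lipschitz functions that vanish for $|s|\ge1$. Define $T_1$ and $T_2$ by the graphs

$$\{(s+\varphi(s),\ s\pm\psi(s)):s\in\mathbb R\}.$$

Their difference quotients lie in $[\frac13,3]$, and $x^*=\varphi(0)$. We construct $\varphi$ and $\psi$ as limits, starting from $\varphi_0=\psi_0=0$ and $\rho_0=1$.

Suppose that $k$ queries have been answered by points of the current graphs, with parameters $|s_j|\ge\rho_k$. The proposal $x^k$ and the next query $(i,\eta,z)$ are then determined. Let $\sigma=\pm1$ be the sign belonging to $T_i$. We shall choose a number $0<\delta_k\le\rho_k/8$ and a Lipschitz function $P_k$ with $P_k(0)=1$ that vanishes at $s_1,\dots,s_k$ and for $|s|\ge1$. Put

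$$\varphi_{k+1}:=\varphi_k+\alpha_k\delta_kP_k,\qquad\psi_{k+1}:=\psi_k+\sigma\alpha_k\delta_kP_k .$$

This update preserves the earlier answers. We require

$$|\varphi_{k+1}(0)-x^k|\ge\delta_k,\qquad|\varphi_{k+1}(0)+\sigma\eta\psi_{k+1}(0)-z|\ge(1+\eta)\delta_k .$$

Each condition excludes an open interval of length $2$ for $\alpha_k$, so some $\alpha_k\in\{-2,0,2\}$ meets both.

Answer the query using the new graphs. By the second condition and the Lipschitz bounds, the parameter of the answer satisfies $|s_{k+1}|\ge\rho_{k+1}:=\delta_k/2$. Since $\delta_{k+1}\le\delta_k/16$, later updates move $\varphi(0)$ by less than $\delta_k/2$ in total. Hence $|x^k-x^*|\ge\rho_{k+1}$. It remains to choose $P_k$ and $\delta_k$ so that the Lipschitz bounds hold.

For (i), take $\delta_k=\rho_k/8$. Let $P_k$ equal $1$ for $|s|\le\rho_k/2$, equal $0$ for $|s|\ge\rho_k$, and be affine in between. The updates have slopes at most $\frac12$, on disjoint intervals, and $\rho_k=16^{-k}$.

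For (ii), put $\zeta(s):=1/(1+\log(1/s))$ for $0<s\le1$, so that $1/s=e^{1/\zeta(s)-1}$. Let $L_k:=1/\zeta(\rho_k)$. Let $p_k$ be the polynomial, of degree at most $k$, that interpolates $e^{1/\zeta-1}$ at the distinct nodes among $1$ and the numbers $\zeta(|s_j|)$ with $|s_j|<1$. Define

$$P_k(s):=1-|s|\,p_k(\zeta(|s|))\qquad(0<|s|\le1).$$

The nodes lie in $[1/L_k,1]$. On complex discs of radius $1/(2L_k^2)$ centred in this interval, $|e^{1/\zeta-1}|\le e^{L_k}$. Use the norm $\|\sum c_i\zeta^i\|:=\sum|c_i|2^i$. Cauchy's estimates and Newton's interpolation formula give

$$\|p_k\|\le e^{L_k}(7L_k^2)^k .$$

Since $s\zeta'(s)=\zeta(s)^2$, the Lipschitz constant of $P_k$ is at most $\|p_k\|$. Take $\delta_k:=2^{-k-3}e^{-L_k}(7L_k^2)^{-k}$. Then $\delta_k\le\rho_k/8$ and $\sum_k2\delta_k\|p_k\|\le\frac12$, which gives the Lipschitz bounds.

Moreover, on $[-1,1]$ each of $\varphi$ and $\psi$ has the form $c-|s|\,g(\zeta(|s|))$, with $g$ analytic for $|\zeta|<2$. Both functions are therefore definable in $\mathbb R_{\mathrm{an},\exp}$. Finally,

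$$L_{k+1}=L_k+O\big((k+1)\log(2L_k)\big),$$

which gives $L_k=O(k^2\log k)$. □

In these examples the product operator is strongly monotone and Lipschitz continuous. By (2), its partial inverse is strongly monotone, so $T_A^{-1}$ is Lipschitz continuous and the bounds apply to residuals as well, up to a constant factor.

Theorem 5.2(i) thus shows that the regularity hypothesis of [6] does not give superlinear convergence to any deterministic splitting method, although it does so for the undecomposed proximal point method. Theorem 4.6 shows that tameness gives superlinear convergence of the residual without that hypothesis. We do not know the best rate in $\mathbb R_{\mathrm{an},\exp}$ between Theorem 4.6 and Theorem 5.2(ii), nor whether the enumeration in rPIM can be replaced by an efficient learning rule.
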